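# A Wilks Theorem and an Optimal Ignorability Test for Nonresponse with an Unspecified Function of the Outcome

Claude

*Autonomous unpublished manuscript*

**Abstract.** The way nonresponse depends on the missing variable is the least known part of a missing data model. We study the model of Sang and Morikawa (2018), in which the response logit contains an unspecified function $g$ of the study variable, with an exponential family regression for the respondents. We maximize the observed likelihood over all measurable $g$ with values in a fixed bounded range, using no kernel, sieve, penalty or smoothness assumption. The likelihood ratio is shown to be asymptotically chi-squared with $k_n$ degrees of freedom. The number $k_n$ is an estimable eigenvalue count that does not depend on the response mechanism, and $k_n\sim\log n/\log\log n$ for normal respondents. We derive the power function of the resulting ignorability test and prove that the test is asymptotically minimax, including the constant. For normal respondents, the same likelihood gives efficient estimators of the response coefficients, and of the population mean whenever its variance bound is finite. The proofs rest on a spectral gap inequality for exponential families.

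## 1 Introduction

Most analyses of incomplete data assume that the data are missing at random (Rubin, 1976). When response may depend on the missing value itself, the analyst needs to know whether such dependence can be detected and whether it can be corrected. Both answers are most useful when they do not require the form of the dependence to be guessed.

Let $Y$ be the study variable, $X$ the fully observed covariate and $\delta$ the response indicator. Wang et al. (2014) identify a parametric response model through an instrument. Riddles et al. (2016) and Liu et al. (2022) combine a parametric response model with a model for $f(y\mid x,\delta=1)$, which can be checked against the respondents. Kim and Yu (2011) and Shao and Wang (2016) leave the covariate effect unspecified but keep the logit linear in $Y$. Zhao and Ma (2022) avoid the response model by specifying the law of $Y$ given $X$ in the whole population. Li et al. (2023) and Bennett et al. (2023) treat fully nonparametric models under complexity and source conditions.

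For testing ignorability, Wang et al. (2023) give score tests against a parametric logistic alternative, whose fit is tested by Cheng et al. (2026). Duan et al. (2024) compare estimators of a generalized linear model, and Breunig (2019) uses an integrated squared distance. To our knowledge, the best attainable power against an unspecified function of $Y$ has not been determined.

Sang and Morikawa (2018) propose the response logit $x_1^T\phi+g(y)$ with $g$ unspecified, and fit it by kernel-smoothed profile likelihood. They set aside the likelihood ratio test because of smoothing bias. Their argument for root-$n$ estimation of population parameters uses a uniform $o_p(n^{-1/2})$ error for $\hat g$. Such a rate is unavailable, since $g$ enters the observed law only through a severely ill-posed integral equation. The likelihood theory of their model is therefore open.

We develop that theory without smoothing, and obtain three results.

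1. The likelihood ratio at the true mechanism is asymptotically $\chi^2_{k_n}$, uniformly over measurable $g$ (Theorem 1).
2. For normal respondents, maximum likelihood is efficient for $\phi$, and for $E(Y)$ whenever the variance bound is finite (Theorem 2).
3. The likelihood ratio test of ignorability attains the exact asymptotic minimax power. Leaving $g$ unspecified moves the detection boundary from $n^{-1/2}$ to $k_n^{1/4}n^{-1/2}$ (Theorem 3).

Fan et al. (2001) find a Wilks phenomenon for smoothed estimators, with degrees of freedom set by the bandwidth. For unsmoothed mixture likelihoods, Zhang and Volgushev (2025) show that the likelihood ratio diverges when the mixing law is not finitely discrete. Han et al. (2022) prove normal approximations in the Gaussian sequence model under convex constraints, with a mean and variance that are in general implicit. Here we identify the degrees of freedom themselves, up to a bounded error in the normal case. Efficiency of maximum likelihood in the related semiparametric mixture models is known in special cases; see Murphy and van der Vaart (2000) and the review in Franssen et al. (2024).

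Section 2 gives the model and Section 3 the method. Section 4 contains the Wilks theorem and the efficiency results. Section 5 treats the ignorability test, and Section 6 discusses limitations. The proofs are in the Appendices.

## 2 Setup

We observe $n$ independent copies $(x_i,\delta_i,\delta_iy_i)$ of $(X,\delta,\delta Y)$. Let $x_1$ be a $q$-dimensional subvector of $x$ without an intercept. The response model is
$$
\mathrm{pr}(\delta=1\mid x,y)=\operatorname{expit}\{x_1^T\phi+g(y/\sigma)\}.\tag{1}
$$
Given $x$ and $\delta=1$, the variable $Y/\sigma$ has density
$$
f_t(y)=\exp\{ty-\kappa(t)\}f_0(y),\qquad t=t(x;\eta).\tag{2}
$$
Here $f_0$ is a known Lebesgue density, $\eta$ is finite dimensional and $\sigma=\sigma(\eta)$. Since $g$ is unspecified, the scaling in (1) is only a convenience. By the *normal case* we mean that $f_0$ is standard normal, so that the respondents follow $N(\sigma t,\sigma^2)$. The law of $X$ is unknown.

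Write $h=e^{-g}$, $\beta=(\eta,\phi,g)$ and, for any function $a$,
$$
H_a(t)=\int a(y)f_t(y)\,dy .
$$
By Bayes' formula, $Y/\sigma$ has density $hf_t/H_h(t)$ among the nonrespondents, and
$$
\mathrm{pr}(\delta=0\mid x)=\operatorname{expit}\zeta_\beta(x),\qquad \zeta_\beta(x)=-x_1^T\phi+\log H_h\{t(x;\eta)\}.\tag{3}
$$
Liu et al. (2022) use this representation with linear $g$. Every $\beta$ defines a law of $(\delta,Y)$ given $X$. The observed log-likelihood is
$$
L(\beta)=\sum_{i=1}^n\delta_i\log f(y_i\mid x_i,\delta_i=1;\eta)+\ell(\beta),
$$
where
$$
\ell(\beta)=\sum_{i=1}^n\big[(1-\delta_i)\zeta_\beta(x_i)-\log\{1+e^{\zeta_\beta(x_i)}\}\big].
$$

## 3 Proposed method

Let $\phi$ range over a compact convex set $\mathcal A$, and let $g$ range over the set $\mathcal G$ of all measurable functions with $|g|\le M$. The bound $M$ expresses positivity of the response and nonresponse probabilities. None of our limit laws depends on it. The maxima below exist because the set of possible $h$ is weak-$*$ compact.

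*Step 1.* Estimate $\eta$ by $\tilde\eta$ from the respondents, and put $\tilde t_i=t(x_i;\tilde\eta)$.

*Step 2.* Form the likelihood ratio
$$
W_n(\phi,g)=2\Big\{\max_{\phi'\in\mathcal A,\,g'\in\mathcal G}\ell(\tilde\eta,\phi',g')-\ell(\tilde\eta,\phi,g)\Big\}.
$$

*Step 3.* Form the $n\times n$ matrix
$$
\Gamma_{ij}=\int f_{\tilde t_i}(y)f_{\tilde t_j}(y)\,dy ,
$$
and let $\hat k$ be the number of its eigenvalues that are at least one. Refer $W_n$ to the $\chi^2_{\hat k}$ distribution.

In the normal case $\Gamma_{ij}=(4\pi)^{-1/2}\exp\{-(\tilde t_i-\tilde t_j)^2/4\}$.

For estimation in the normal case, let $\hat\beta=(\hat\eta,\hat\phi,\hat g)$ be any maximizer of $L$. Since $\partial_tf_t=(y-t)f_t$,
$$
\mu_\beta(x):=E_\beta(Y\mid x)=\sigma\Big\{t+\operatorname{expit}\zeta_\beta(x)\,\frac{H_h'(t)}{H_h(t)}\Big\},\qquad t=t(x;\eta).\tag{4}
$$
This is a form of Tweedie's formula (Efron, 2011). We estimate $\theta=E(Y)$ by $\hat\theta=n^{-1}\sum_i\mu_{\hat\beta}(x_i)$.

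## 4 Asymptotic Theory

The law of $X$ and the true $\eta_0$ are fixed. Write $t_0=t(X;\eta_0)$, and let $\nu$ be its law. The true $(\phi_0,g_0)$ belongs to
$$
\mathcal O=\mathcal A_0\times\{g\text{ measurable}:|g|\le M_0\},
$$
where $0<M_0<M$ and $\mathcal A_0$ is a nonempty compact subset of the interior of $\mathcal A$. We use the following conditions.

**(C1)** $X_1$ is bounded. The parameter $\eta$ ranges over a compact convex set with $\eta_0$ in its interior. The index $t(x;\eta)$ takes values in $[-r,r]$, and $t$ and $\log\sigma$ have bounded derivatives in $\eta$ up to order three.

**(C2)** There are $R>r$, $C_0$ and $y_0$ such that $f_0(y+z)\le C_0e^{-R|z|}f_0(y)$ whenever $z(y-y_0)\ge0$.

**(C3)** On some interval $J$, the law $\nu$ is bounded below by a positive multiple of Lebesgue measure. The matrix $E\{\operatorname{var}(X_1\mid t_0)\}$ is positive definite.

**(C4)** $\tilde\eta-\eta_0=O_p(n^{-1/2})$, uniformly over $\mathcal O$.

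**(C5)** $E\{t(X;\eta)-t_0\}^2+\{\sigma(\eta)-\sigma(\eta_0)\}^2\ge c|\eta-\eta_0|^2$ for some $c>0$.

**(C6)** The measure $\mathrm{pr}(\delta=0,\,t_0\in\cdot)$ has a density $w$ that is absolutely continuous on $\mathbb R$, with $I=\int w'^2/w<\infty$.

Centring the range of $t$ in (C1) costs nothing, because $f_0$ can be tilted. Condition (C2) holds for every log-concave family whose natural parameter space contains $[-r,r]$ in its interior. Indeed, take $f_0(y_0)>0$. Concavity gives $f_0(y+z)f_0(y_0)\le f_0(y)f_0(y_0+z)$, and the integrable log-concave functions $e^{\pm Ry}f_0(y)$ are bounded. Examples are the normal family and the gamma family with known shape at least one.

Condition (C3) plays the role of the instrument: no linear combination of $X_1$ is a function of the index. Conditions (C4) and (C5) are the usual ones for the respondents' regression. Condition (C6) concerns only the mean.

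For a finite measure $\mu$ on $[-r,r]$, let $s_1(\mu)\ge s_2(\mu)\ge\cdots$ be the singular values of the map $a\mapsto H_a$ from $L^2(\mathbb R)$ to $L^2(\mu)$. Put $s_j=s_j(\nu)$, $\rho=r/R<1$ and
$$
k_n=\#\{j:ns_j^2\ge1\}.
$$

**Lemma 1.** *Assume (C2).*

*(a) For every $\mu$ and all $j,l\ge1$,*
$$
s_{j+l}(\mu)\le2C_0\,\rho^l\,s_j(\mu).
$$

*(b) Under (C3), there are $c,C>0$ such that $c\log n/\log\log n\le k_n\le C\log n$ for large $n$. In the normal case $k_n\sim\log n/\log\log n$.*

The proof is in Appendix A. Part (a) bounds ratios of singular values at every index, which is stronger than geometric decay. It implies that only boundedly many singular values are of order $n^{-1/2}$. Roughly speaking, the likelihood fits the earlier directions freely and cannot move in the later ones.

Let $\lambda_n=1$ in the normal case and $\lambda_n=\log\log n$ otherwise. By Lemma 1, $\lambda_n=o(k_n^{1/2})$.

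**Theorem 1.** *Assume (C1)–(C4). Uniformly over $(\phi_0,g_0)\in\mathcal O$,*
$$
\hat k=k_n+O_p(1),\qquad W_n(\phi_0,g_0)=V_n+O_p(\lambda_n),
$$
*where the law of $V_n$ is within Kolmogorov distance $O(n^{-\gamma})$ of $\chi^2_{k_n-1}$ for some $\gamma>0$. Consequently,*
$$
\sup_{\mathcal O}\,\sup_z\big|\mathrm{pr}\{W_n(\phi_0,g_0)\le z\}-\mathrm{pr}(\chi^2_{k_n}\le z)\big|\to0 .
$$

The proof is in Appendices B and C. It follows that $\{(\phi,g):W_n(\phi,g)\le\chi^2_{\hat k,1-\alpha}\}$ is a confidence set for the whole response mechanism, with coverage tending to $1-\alpha$ uniformly over $\mathcal O$.

**Theorem 2.** *In the normal case, assume (C1), (C3) and (C5), and fix $(\phi_0,g_0)\in\mathcal O$.*

*(a) The estimator $\hat\phi$ is asymptotically linear with the efficient influence function.*

*(b) The statistic $2\{L(\hat\beta)-\max_{\eta,g}L(\eta,\phi_0,g)\}$ converges in distribution to $\chi^2_q$.*

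*(c) If (C6) holds, $\hat\theta$ is asymptotically linear with the efficient influence function. If (C6) fails, the semiparametric variance bound for $\theta$ is infinite.*

The proof is in Appendix D. In particular, $\sqrt n(\hat\phi-\phi_0)$ is asymptotically normal, as is $\sqrt n(\hat\theta-\theta_0)$ under (C6), even if $g_0$ is nowhere continuous.

**Remark 1.** Root-$n$ estimation cannot extend, uniformly in $g$, to arbitrary estimating equations. In the normal case compare $h=1$ with $h(y)=1+c\sin(y\sqrt{2\log n})$ for a small $c$. The second choice gives $H_h(t)=1+cn^{-1}\sin(t\sqrt{2\log n})$, so the two sample laws are asymptotically indistinguishable. Integration by parts shows that the two values of $\mathrm{pr}(Y\le0)$ differ by an amount of order $(\log n)^{-1/2}$. This is the usual deconvolution argument (Fan, 1991).

## 5 Ignorability Test

The null hypothesis $\mathrm H_0$ is that $g$ is constant. Under $\mathrm H_0$, (3) is an ordinary logistic regression that does not involve $\eta$. Define
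$$
\Lambda_n=\min\{W_n(\phi,g):\phi\in\mathcal A,\ g\in\mathcal G\text{ constant}\},
$$
and reject $\mathrm H_0$ when $\Lambda_n>\chi^2_{\hat k,1-\alpha}$.

Let $D(\phi,g)$ be twice the smallest Kullback–Leibler divergence from the law of one observation under $(\eta_0,\phi,g)$ to a law satisfying $\mathrm H_0$. Write $\Phi$ for the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.

**Theorem 3.** *Assume (C1)–(C4).*

*(a) Uniformly over $(\phi,g)\in\mathcal O$,*
$$
\mathrm{pr}_{\phi,g}\big(\Lambda_n>\chi^2_{\hat k,1-\alpha}\big)=\Phi\Big\{\frac{nD(\phi,g)}{\sqrt{2k_n}}-z_\alpha\Big\}+o(1).
$$
*In particular, the asymptotic level is $\alpha$.*

*(b) For $\tau>0$ let $\mathcal O_n(\tau)=\{(\phi,g)\in\mathcal O:nD(\phi,g)\ge\tau\sqrt{2k_n}\}$. Every sequence of tests of asymptotic level $\alpha$ satisfies*
$$
\limsup_{n\to\infty}\ \inf_{\mathcal O_n(\tau)}\mathrm{pr}_{\phi,g}(\text{reject})\le\Phi(\tau-z_\alpha),
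$$
*even if it uses $\eta_0$ and the law of $X$. The likelihood ratio test attains this bound for every $\tau$.*

The proof is in Appendix E. For normal respondents, the detection boundary for $D^{1/2}$ is therefore of order $n^{-1/2}(\log n/\log\log n)^{1/4}$.

**Remark 2.** The level does not require (2) to be correct. The proof uses that model only through (3), which holds under $\mathrm H_0$ for any outcome law. It suffices that (C1)–(C4) hold for the working model, with $\eta_0$ the limit of $\tilde\eta$.

**Remark 3.** The divergence $D$ controls the bias caused by assuming ignorability. In the normal case, (4) shows that this bias for the mean has magnitude $\sigma|\int(\log H_h)'w|$. By (C3), as in Lemma 3(a) below, $\operatorname{var}\{\log H_h(t_0)\}\le CD$. Under (C6), integration by parts then bounds the bias by $C(ID)^{1/2}$. So, among mechanisms with bounded $I$, any bias of larger order than $k_n^{1/4}n^{-1/2}$ is detected with probability tending to one.

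## 6 Discussion

With $g$ unspecified, the observed likelihood behaves like that of a regular parametric model of dimension about $k_n$. The ill-posedness that makes $g$ hard to estimate also keeps this dimension small, and so no smoothing is needed. Polyanskiy and Wu (2020) describe a related self-regularization for the support size of mixture estimators.

Our results require a bounded index, bounded $X_1$ and bounded $g$, and they concern the global maximizer. We have not determined the limit law when $M=\infty$, and Theorem 2 covers only normal respondents. Because $k_n$ grows slowly, the $O_p(\lambda_n)$ term may matter at practical sample sizes. Computation and finite-sample calibration are not studied here.

## Appendix A. Proof of Lemma 1

Throughout the Appendices, $c$, $C$ and $\gamma\le1$ are positive constants that may change from line to line. They do not depend on $n$ or on $(\phi_0,g_0)\in\mathcal O$.

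*Part (a).* The idea is to divide a Laplace transform by $t^l$. It is similar in spirit to the displacement bounds of Beckermann and Townsend (2017).

Taking $y=y_0$ in (C2) gives $f_0(y)\le Ce^{-R|y|}$, so $a\mapsto H_a$ is Hilbert–Schmidt. Let $\mathcal N_l$ be the set of $a\in L^2(\mathbb R)$ with $\int y^iaf_0=0$ for $0\le i<l$. For $a\in\mathcal N_l$ define
$$
F(y)=\int_0^\infty\frac{z^{l-1}}{(l-1)!}(af_0)(y+z)\,dz=-\int_{-\infty}^0\frac{z^{l-1}}{(l-1)!}(af_0)(y+z)\,dz .
$$
The two expressions agree because the moments vanish. Apply (C2) to the first for $y\ge y_0$ and to the second for $y<y_0$. This gives
$$
|F(y)|\le C_0f_0(y)\int\frac{|z|^{l-1}e^{-R|z|}}{(l-1)!}\,|a(y+z)|\,dz .
$$
Put $A_la=F/f_0$, with $0/0=0$. The Young and Cauchy–Schwarz inequalities give
$$
\|A_la\|_2\le2C_0R^{-l}\|a\|_2,\qquad\|A_1a\|_\infty\le C\|a\|_2.\tag{A.1}
$$
Now compute $\int e^{ty}F(y)\,dy$ by Fubini's theorem, using the first expression for $t>0$ and the second for $t<0$. In both cases the result is $t^{-l}\int e^{ty}af_0$. Hence
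$$
H_a(t)=t^lH_{A_la}(t),\qquad|t|\le r.\tag{A.2}
$$
The restriction of $a\mapsto H_a$ to $\mathcal N_l$ therefore has $j$th singular value at most $r^l\|A_l\|s_j(\mu)$. Since $\mathcal N_l$ has codimension $l$, this singular value is at least $s_{j+l}(\mu)$. This proves (a).

*Part (b).* By (a), $s_j\le C\rho^j$, so $k_n\le C\log n$.

Let $P$ be a polynomial of degree less than $j$ whose largest coefficient has modulus one. Expansion in Legendre polynomials on $J$ gives $\|P\|_{L^2(\nu)}\ge C^{-j}$. By (C2), $f_0$ is bounded below between $y_0$ and any other point where it is positive, hence on some interval $[y_1,y_2]$. Put
$$
\Psi(y)=\{(y-y_1)(y_2-y)\}_+^j,\qquad a=P(-d/dy)\Psi/f_0 .
$$
Leibniz's rule gives $\|a\|_2\le(Cj)^j$. Integration by parts gives $H_a(t)=P(t)e^{-\kappa(t)}\int e^{ty}\Psi$, whose $L^2(\nu)$ norm is at least $C^{-j}$. The multiples of these functions $a$ form a $j$-dimensional space. Thus $s_j\ge(Cj)^{-j}$, which gives the lower bound on $k_n$.

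In the normal case let $U,U'$ be independent standard normal variables, and take instead $a(y)=f_0(y)\,EP(2y+\mathrm i\sqrt2U)$. Then $\|a\|_2^2\le E|P(2U'+\mathrm i\sqrt2U)|^2\le(Cj)^j$, and
$$
H_a(t)=(4\pi)^{-1/2}e^{-t^2/4}\,EP(t+\sqrt2U'+\mathrm i\sqrt2U)=(4\pi)^{-1/2}e^{-t^2/4}P(t).
$$
So $s_j\ge(Cj)^{-j/2}$. In the other direction, the Hermite expansion $f_t=\sum_it^i\mathrm{He}_if_0/i!$ and the bound $\|\mathrm{He}_if_0\|_2^2\le i!$ give $s_{j+1}\le\sum_{i\ge j}r^i/\sqrt{i!}$. Therefore $\log s_j^{-2}=j\log j+O(j)$, and $k_n\sim\log n/\log\log n$. ∎

## Appendix B. Quadratic expansion of the likelihood

In Appendices B, C and E, the true $(\phi_0,g_0)\in\mathcal O$ may vary with $n$. This yields the stated uniformity. Write
$$
H_0=H_{h_0},\qquad\zeta_0=\zeta_{\beta_0},\qquad p_0=\operatorname{expit}\zeta_0,\qquad\epsilon=1-\delta-p_0(X).
$$
The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$ under the true law of one observation $O$. For a centred function $S$ of $O$, define
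$$
G_n(S)=n^{-1/2}\sum_{i=1}^nS(O_i),\qquad Q(S)=2G_n(S)-\|S\|^2 .
$$

**Lemma 2.** *If $\|a\|_\infty\le1$ or $\|a\|_2\le1$, then $\|H_a\|_{C^2[-r,r]}\le C\|H_a\|_{L^2(\nu)}^\gamma$. The class $\{H_h:g\in\mathcal G\}$ has an $n^{-2}$-net in $C^1[-r,r]$ with at most $\exp(C\log^2n)$ elements.*

*Proof.* The function $\int e^{ty}af_0$ is analytic and uniformly bounded for $|\operatorname{Re}t|\le(r+R)/2$, and $e^{\kappa(t)}$ has no zeros near $[-r,r]$. So the functions $H_a$ are uniformly bounded and analytic inside a fixed ellipse around $[-r,r]$.

They are uniformly Lipschitz on $J$, whence $\sup_J|H_a|\le C\|H_a\|_{L^2(\nu)}^{2/3}$. The two-constants theorem extends this bound, with a smaller exponent, to a smaller ellipse. Cauchy's estimate then bounds the derivatives.

The Chebyshev coefficients of $H_h$ decay geometrically, uniformly in $h$. Truncating at degree $C\log n$ and rounding the coefficients gives the net. ∎

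Let $F_\beta(O)$ be functions indexed by a nonrandom set of parameters, with $|F_\beta|\le b$ and
$$
\sup|F_\beta-F_{\beta'}|\le C\big(|\eta-\eta'|+|\phi-\phi'|+\|H_h-H_{h'}\|_{C^1}\big).
$$
Apply Bernstein's inequality with a union bound over the net from Lemma 2. With probability tending to one, for all $\beta$ in the set,
$$
\Big|\sum_{i=1}^n\{F_\beta(O_i)-EF_\beta\}\Big|\le C\big(\sqrt n\,\|F_\beta\|\log n+b\log^2n+n^{-1}\big).\tag{B.1}
$$

For a parameter $\beta$, put $v=H_{h-h_0}/H_0$ and
$$
d(\beta)=|\eta-\eta_0|+|\phi-\phi_0|+\|v\|_{L^2(\nu)} .
$$
Let $\dot\zeta=\partial\zeta_\beta/\partial\eta$ at $\beta_0$, and define
$$
u_\beta=\dot\zeta^T(\eta-\eta_0)-x_1^T(\phi-\phi_0)+v(t_0),\qquad S_\beta=\sqrt n\,\epsilon\,u_\beta .
$$

**Lemma 3.** *(a) We have $d(\beta)\le C(\|\zeta_\beta-\zeta_0\|+|\eta-\eta_0|)$. With probability tending to one, for all $\beta$,*
$$
\ell(\beta)-\ell(\beta_0)\le-cn\|\zeta_\beta-\zeta_0\|^2+C\log^2n .
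$$

*(b) Uniformly over $d(\beta)\le n^{-1/2}\log^2n$, we have $2\{\ell(\beta)-\ell(\beta_0)\}=Q(S_\beta)+o_p(1)$.*

*Proof.* The function $\Delta=\zeta_\beta-\zeta_0$ is bounded, and
$$
\Delta=-x_1^T(\phi-\phi_0)+\log\{1+v(t_0)\}+O(|\eta-\eta_0|).
$$
Taking the conditional variance given $t_0$ and using (C3) gives $|\phi-\phi_0|\le C(\|\Delta\|+|\eta-\eta_0|)$. The same bound for $\|v\|_{L^2(\nu)}$ follows, since $1+v$ is bounded away from zero and infinity.

The contribution of one observation to $\ell(\beta)-\ell(\beta_0)$ is $F_\beta=\epsilon\Delta-B(\Delta)$, where
$$
c\Delta^2\le B(\Delta)\le C\Delta^2,\qquad B(\Delta)=\tfrac12p_0(1-p_0)\Delta^2+O(|\Delta|^3).\tag{B.2}
$$
Thus $EF_\beta\le-c\|\Delta\|^2$ and $\|F_\beta\|\le C\|\Delta\|$. Inequality (B.1) completes the proof of (a).

In (b), Lemma 2 gives $\|v\|_{C^2}=O(n^{-\gamma})$, so $\Delta$ and $u_\beta$ are uniformly $O(n^{-\gamma})$. By Taylor's theorem,
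$$
|\Delta-u_\beta|\le C\{|\eta-\eta_0|^2+|\eta-\eta_0|\,\|v'\|_\infty+v(t_0)^2\},
$$
so $\|\Delta-u_\beta\|=O(n^{-1/2-\gamma})$. Hence $F_\beta-\epsilon u_\beta$ has supremum $O(n^{-\gamma})$, norm $O(n^{-1/2-\gamma})$ and mean $-\frac12\|\epsilon u_\beta\|^2+O(n^{-1-\gamma})$. Applying (B.1) to these functions proves (b). ∎

## Appendix C. Proof of Theorem 1

Define
$$
Ta=\epsilon\,H_a(t_0)/H_0(t_0),\qquad K=\{\sqrt n\,T(h-h_0):g\in\mathcal G\}.
$$
The singular values of $T$ on $L^2(\mathbb R)$ are within constant factors of the $s_j$. The set $K$ is convex. Since $M_0<M$, there is $c_1>0$ with
$$
\{\sqrt n\,Ta:\|a\|_\infty\le c_1\}\subset K\subset\{\sqrt n\,Ta:\|a\|_\infty\le C\}.\tag{C.1}
$$

**Lemma 4.** *Let $m=k_n-1$. There are nonrandom orthonormal functions $\xi_1,\dots,\xi_m$ such that, with $Z_j=G_n(\xi_j)$ and $V_n=\sum_jZ_j^2$, the following hold.*

*(a) $\xi_j=\sqrt n\,Ta_j$ with $\|a_j\|_\infty\le C\rho^{m-j}$.*

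*(b) The law of $(Z_1,\dots,Z_m)$ differs from the standard normal law by $O(n^{-\gamma})$, uniformly over convex sets.*

*(c) There is a random $S^*\in K$ with $V_n-Q(S^*)=\|S^*-\sum_jZ_j\xi_j\|^2=O_p(1)$.*

*(d) If $\mathcal F$ is a nonrandom space of centred functions of bounded dimension, then $\sup_{\mathcal F+K}Q=Q(S^*)+O_p(\lambda_n)$.*

*Proof.* (a) By (A.2), $|Ta|\le r|TA_1a|$ for $a\in\mathcal N_1$. So the $j$th singular value of $TA_1$ is at least $cs_{j+1}$. For $j\le m$, Lemma 1 and $s_{m+1}\ge n^{-1/2}$ bound this below by $c\rho^{j-m}n^{-1/2}$. Let $\xi_j$ be the left singular vectors of $TA_1$. The second bound in (A.1) gives (a).

(b) Since $\|H_{a_j}\|_{L^2(\nu)}\le Cn^{-1/2}$, Lemma 2 gives $\sup|\xi_j|\le Cn^{1/2-\gamma}$. Thus $EZ_j^4\le C$, and the vector $\xi=(\xi_j)$ satisfies $E|\xi|^3\le Cm^{3/2}n^{1/2-\gamma}$. For independent, identically distributed centred vectors with identity covariance, Bentkus (2003) bounds the error of the normal approximation over convex sets by $400m^{1/4}n^{-1/2}E|\xi|^3$. Since $m\le C\log n$, (b) follows.

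(c) Let $I_j$ be the indicator of the event $\sum_{i\le j}|Z_i|\,\|a_i\|_\infty\le c_1$, and put $S^*=\sum_jI_jZ_j\xi_j$. Then $S^*\in K$ by (C.1). Both expressions in (c) equal $\sum_j(1-I_j)Z_j^2$. The expectation of this sum is at most
$$
C\sum_{j\le m}\sum_{i\le j}\rho^{m-i}E(Z_j^2|Z_i|)\le C .
$$
This proves (c), and also $EQ(S^*)\ge m-C$.

(d) The difference $\sup Q-Q(S^*)$ is nonnegative, so it suffices to show that $E\sup Q\le m+C\lambda_n$. Let $\mathcal V\supset\mathcal F$ be a finite-dimensional space of centred functions, with orthogonal projection $\Pi$. Then $Q(S)\le Q(\Pi S)+2G_n(S-\Pi S)$, and $E\sup_{\mathcal V}Q=\dim\mathcal V$. By (C.1),
$$
E\sup_{\mathcal F+K}Q\le\dim\mathcal V+C\sqrt n\,\Omega,\qquad\Omega=E\sup_{\|a\|_\infty\le1}G_n\{(1-\Pi)Ta\}.
$$
It remains to choose $\mathcal V$ with $\dim\mathcal V\le m+C\lambda_n$ and $\Omega\le Cn^{-1/2}$.

In the general case, let $\mathcal V$ be spanned by $\mathcal F$ and the first $k_n+l$ left singular vectors of $T$. Write $Ta=\int a(y)T_y\,dy$, where $T_y=\epsilon f_{t_0}(y)/H_0(t_0)$. Then $\Omega\le\int\|(1-\Pi)T_y\|\,dy$. We have $\|T_y\|\le Ce^{-(R-r)|y|}$, and Lemma 1 gives
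$$
\int\|(1-\Pi)T_y\|^2dy\le C\sum_{j>k_n+l}s_j^2\le C\rho^{2l}/n .
$$
Split the integral for $\Omega$ at $|y|=C\log n$ and use Cauchy–Schwarz on the inner part. This gives $\Omega\le C\rho^l(\log n/n)^{1/2}+C/n$. Take $l=\lceil C\log\log n\rceil$.

In the normal case, let $\|a\|_\infty\le1$ and $\bar a=a-H_a(0)$. Since $\int\bar af_0=0$, the definition of $A_1$ and identity (A.2) apply to this bounded function. Moreover,
$$
|A_1\bar a(y)|\le2\int_0^\infty e^{-|y|z-z^2/2}dz\le\frac C{1+|y|}.
$$
Thus $Ta=H_a(0)\,T1+t_0\,T(A_1\bar a)$ with $\|A_1\bar a\|_2\le C$. Let $\mathcal V$ be spanned by $\mathcal F$, $T1$ and the first $k_n$ left singular vectors of $t_0T$. Then
$$
\Omega\le C\|(1-\Pi)t_0T\|_{\rm HS}\le C\Big(\sum_{j>k_n}s_j^2\Big)^{1/2}\le Cn^{-1/2}.\qquad∎
$$

For nonrandom $S$, the variable $\langle\sum_jZ_j\xi_j,S\rangle$ has mean zero and variance at most $\|S\|^2$. With Lemma 4(c), this gives
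$$
\langle S^*,S\rangle=\|S\|\,O_p(1),\tag{C.2}
$$
where the tail bound does not depend on $S$.

*The likelihood ratio.* Let $\mathcal F$ be spanned by the components of $\epsilon\dot\zeta$ and $\epsilon x_1$. Put $\tilde S=\sqrt n\,\epsilon\dot\zeta^T(\tilde\eta-\eta_0)$. This element of $\mathcal F$ has norm $O_p(1)$, so $Q(\tilde S)=O_p(1)$. By Lemma 3(b),
$$
\ell(\tilde\eta,\phi_0,g_0)-\ell(\beta_0)=O_p(1).\tag{C.3}
$$
By Lemma 3(a), the maximizer in Step 2 then has $d(\beta)=O_p(n^{-1/2}\log n)$. Lemmas 3(b) and 4 give the upper bound in
$$
2\Big\{\max_{\phi,g}\ell(\tilde\eta,\phi,g)-\ell(\beta_0)\Big\}=V_n+O_p(\lambda_n).\tag{C.4}
$$
For the lower bound, evaluate $\ell$ at $\tilde\eta$, $\phi_0$ and the $g$ corresponding to $S^*$. Lemma 3(b) applies because $\|S^*\|^2\le V_n=O_p(\log n)$. By (C.2), applied to an orthonormal basis of $\mathcal F$,
$$
Q(\tilde S+S^*)=Q(S^*)+Q(\tilde S)-2\langle S^*,\tilde S\rangle=V_n+O_p(1).
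$$
This proves (C.4). Together with (C.3) and Lemma 4(b), it gives the expansion of $W_n$. The last assertion of Theorem 1 follows because $k_n\to\infty$ and $\lambda_n=o(k_n^{1/2})$.

*The degrees of freedom.* Define maps from $L^2(\mathbb R)$ to $\mathbb R^n$ by
$$
T_na=\big(H_a\{t(x_i;\eta_0)\}\big)_{i\le n},\qquad\tilde T_na=\big(H_a(\tilde t_i)\big)_{i\le n}.
$$
Let $\tilde s_j$ be the singular values of $\tilde T_n$. Since $\Gamma=\tilde T_n\tilde T_n^*$, we have $\hat k=\#\{j:\tilde s_j\ge1\}$. By (C4) and Lemma 2, the operator norm of $\tilde T_n-T_n$ is $O_p(1)$.

Restrict $T_n$ to the orthogonal complement of the first $k_n$ right singular vectors of $a\mapsto H_a\in L^2(\nu)$. The restriction has expected squared Hilbert–Schmidt norm $n\sum_{j>k_n}s_j^2\le C$. Hence $\tilde s_{k_n+1}=O_p(1)$. Lemma 1(a), applied to the counting measure of the $\tilde t_i$, gives $\hat k\le k_n+O_p(1)$.

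By Lemma 2, the first $k_n$ left singular functions are bounded by $Cs_{k_n}^{\gamma-1}\le Cn^{(1-\gamma)/2}$. Each entry of their empirical Gram matrix thus has variance $O(n^{-\gamma})$, and the matrix differs from the identity by $o_p(1)$ in Frobenius norm. With probability tending to one, the $j$th singular value of $T_n$ is therefore at least $\sqrt n\,s_j/2$ for all $j\le k_n$. By Lemma 1(a), $\tilde s_{k_n-l}\ge c\rho^{-l}-O_p(1)$ simultaneously for $0\le l<k_n$. So $\hat k\ge k_n-O_p(1)$. ∎

## Appendix D. Proof of Theorem 2

*Step 1: expansion and tangent space.* Let $\dot f$ be the score for $\eta$ in the respondents' model at $\eta_0$. By (C5), the expected log-likelihood of the respondents falls by at least $cn|\eta-\eta_0|^2$ away from $\eta_0$. The first three derivatives of each summand are bounded by $C(1+y^2)$, so the gradient of the centred sum is uniformly $O_p(\sqrt n)$. The respondents' log-likelihood ratio is thus at most $-cn|\eta-\eta_0|^2+O_p(1)$. With Lemma 3(a), this gives $d(\hat\beta)=O_p(n^{-1/2}\log n)$.

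In this Appendix, add $\sqrt n\,\delta\dot f^T(\eta-\eta_0)$ to the definition of $S_\beta$. This term is orthogonal to every function of the form $\epsilon u(x)$. Taylor's theorem and Lemma 3(b) give, uniformly over $d(\beta)\le n^{-1/2}\log^2n$,
$$
2\{L(\beta)-L(\beta_0)\}=Q(S_\beta)+o_p(1).\tag{D.1}
$$

Let $\mathcal T$ consist of the functions
$$
S=(\delta\dot f+\epsilon\dot\zeta)^Tb_1-\epsilon x_1^Tb_2+\epsilon v(t_0),\qquad v\in L^2(\nu),
$$
and let $\mathcal F$ be the subspace with $v=0$. By orthogonality, (C5) and (C3), $\|S\|$ is equivalent to $|b_1|+|b_2|+\|v\|_{L^2(\nu)}$. So $\mathcal T$ is closed and its coordinates are continuous.

The space $\mathcal T_0=\mathcal F+T(L^\infty)$ consists of scores of parametric submodels. It is dense in $\mathcal T$. Indeed, if $v$ is orthogonal in $L^2(\nu)$ to all $H_a$, then the convolution of $v\,d\nu$ with the normal density vanishes, so $v=0$. Hence $\mathcal T$ is the tangent space for the law of the observation given $X$.

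Put $\hat S=S_{\hat\beta}$, so that $\|\hat S\|=O_p(\log n)$. Any random $S\in\mathcal F+K$ of norm $O_p(\log n)$ corresponds to an admissible parameter with probability tending to one. For such $S$, (D.1) gives
$$
Q(\hat S)\ge Q(S)-o_p(1).\tag{D.2}
$$

*Step 2: $\hat S$ is within $O_p(1)$ of $S^*$.* By (D.2) and Lemma 4(d) with $\lambda_n=1$,
$$
\tfrac14\|\hat S-S^*\|^2=Q\big(\tfrac12\hat S+\tfrac12S^*\big)-\tfrac12Q(\hat S)-\tfrac12Q(S^*)=O_p(1).
$$
Thus (C.2) holds with $\hat S$ in place of $S^*$.

*Step 3: the score equations.* We use a convex perturbation, as in the treatment of mixture models by van de Geer (2000). Let $S$ be a linear combination of finitely many fixed elements of $\mathcal T_0$, with $O_p(1)$ coefficients. By (C.1), $n^{1/4}S\in\mathcal F+K$ with probability tending to one. By convexity, the same is true of $(1-n^{-1/4})\hat S+S$. Both $\|\hat S\|^2$ and $2G_n(\hat S)=Q(\hat S)+\|\hat S\|^2$ are $O_p(\log^2n)$. Therefore
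$$
Q\{(1-n^{-1/4})\hat S+S\}=Q(\hat S)+2\{G_n(S)-\langle\hat S,S\rangle\}-\|S\|^2+o_p(1).\tag{D.3}
$$
Fix $S\in\mathcal T_0$ and $b>0$, and apply (D.2) and (D.3) to $\pm bS$. This gives $|G_n(S)-\langle\hat S,S\rangle|\le b\|S\|^2/2+o_p(1)$. Since $b$ is arbitrary,
$$
\langle\hat S,S\rangle=G_n(S)+o_p(1).\tag{D.4}
$$
Step 2 and the density of $\mathcal T_0$ extend (D.4) to every fixed $S\in\mathcal T$.

*Step 4: parts (a) and (b).* Each component of $b_2$ is a continuous linear functional on $\mathcal T$. Its Riesz representer is the efficient influence function for the corresponding component of $\phi$. The $b_2$-coordinate of $\hat S$ is $\sqrt n(\hat\phi-\phi_0)$, so (D.4) proves (a).

Let $\hat S_0$ correspond to the maximizer under $\phi=\phi_0$. The norm bound of Step 1, Step 2 and (D.3) also hold for $\hat S_0$, because $\beta_0$ and $S^*$ satisfy this constraint. Let $\psi_1,\dots,\psi_q$ be an orthonormal basis of the orthogonal complement of $\{b_2=0\}$ in $\mathcal T$. Given $\iota\in(0,1)$, choose $\psi_j'\in\mathcal T_0$ with the same $b_2$-coordinate as $\psi_j$ and with $\|\psi_j'-\psi_j\|\le\iota$.

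Apply (D.3) at $\hat S_0$ with $S=\sum_jG_n(\psi_j)\psi_j'$. Since $\langle\hat S_0,\psi_j\rangle=0$, Step 2 gives
$$
Q(\hat S)-Q(\hat S_0)\ge\sum_jG_n(\psi_j)^2-\iota\,O_p(1)-o_p(1).
$$
Next apply (D.3) at $\hat S$ with $S=-(1-n^{-1/4})\sum_j\langle\hat S,\psi_j\rangle\psi_j'$. The resulting point has $b_2=0$, so (D.4) gives
$$
Q(\hat S)-Q(\hat S_0)\le\sum_jG_n(\psi_j)^2+\iota\,O_p(1)+o_p(1).
$$
The tail bounds of the $O_p(1)$ terms do not depend on $\iota$. Letting $\iota\to0$ and using (D.1) proves (b).

*Step 5: part (c).* In (4), $H_h'/H_h=H_0'/H_0+v'/(1+v)$. So $\mu_\beta$ is smooth in $\eta$, $\phi$ and $v(t)$, and affine in $v'(t)$. On the set $d(\beta)\le n^{-1/2}\log^2n$ we have $\|v\|_{C^2}=O(n^{-\gamma})$. The remainder after linearization is therefore at most $Cn^{-\gamma}\{|\eta-\eta_0|+|\phi-\phi_0|+|v(t_0)|\}$. Taking expectations,
$$
\sqrt n\,\{E\mu_\beta(X)-\theta_0\}=\Theta(S_\beta)+\sqrt n\,\sigma(\eta_0)E\{p_0(X)v'(t_0)\}+o(1),\tag{D.5}
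$$
where $\Theta$ is a fixed continuous linear functional on $\mathcal T$.

Under (C6), $E\{p_0v'(t_0)\}=\int v'w=-\int vw'$, which is at most $I^{1/2}\|v\|_{L^2(\nu)}$ in modulus. So (D.5) equals $\langle S_\beta,\psi_\theta\rangle+o(1)$ for some $\psi_\theta\in\mathcal T$. Apply (B.1) to $\mu_\beta-\mu_{\beta_0}$, which is uniformly $O(n^{-\gamma})$, and then use (D.4). We obtain
$$
\sqrt n(\hat\theta-\theta_0)=G_n(\mu_{\beta_0}-\theta_0+\psi_\theta)+o_p(1).
$$
The function $\mu_{\beta_0}-\theta_0$ represents the derivative of $\theta$ with respect to the law of $X$, and $\psi_\theta$ represents its derivative along $\mathcal T_0$. Their sum lies in the full tangent space, so it is the efficient influence function.

Conversely, suppose that the variance bound is finite. By (D.5), $|E\{p_0v'(t_0)\}|\le C\|v\|_{L^2(\nu)}$ for all $v=H_a/H_0$ with bounded $a$. These functions are dense in $C^1[-r,r]$, because truncations of $a=\mathrm{He}_j$ give $H_a\to t^j$ in $C^1$. Hence the measure $F=\mathrm{pr}(\delta=0,\,t_0\in\cdot)$ satisfies $(\int v'dF)^2\le C\int v^2dF$ for all $v\in C^1_c(\mathbb R)$. This inequality holds if and only if $F$ has an absolutely continuous density with finite Fisher information (Huber, 1981, Section 4.4), which is (C6). ∎

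## Appendix E. Proof of Theorem 3

*Part (a).* Index the null model by $b\in\mathcal A\times[-M,M]$, and write
$$
\ell(b)-\ell(\beta_0)=-n\,\mathrm{KL}(b)+U_n(b),
$$
where $U_n$ is a centred sum. By (C3), $\mathrm{KL}$ is strongly convex. So $\mathrm{KL}(b)\ge D/2+c|b-b^*|^2$, where $b^*$ is its minimizer and $D=D(\phi_0,g_0)$.

By (B.2), $\operatorname{var}U_n(b^*)\le CnD$. The gradient of $U_n$ is a centred sum of bounded functions that are uniformly Lipschitz in $b$. It is therefore $O_p(\sqrt n)$ uniformly in $b$. Maximizing over $b$ gives
$$
\max_b\ell(b)-\ell(\beta_0)=-nD/2+O_p(1+\sqrt{nD}).
$$
Together with (C.4), this yields
$$
\Lambda_n=V_n+nD+O_p(\lambda_n+\sqrt{nD}).
$$
By Theorem 1, $(V_n-k_n)/\sqrt{2k_n}$ is asymptotically standard normal, and the critical value is $k_n+z_\alpha\sqrt{2k_n}+o_p(\sqrt{k_n})$. Along any subsequence with $nD/\sqrt{2k_n}\to\tau\in[0,\infty]$, the rejection probability thus tends to $\Phi(\tau-z_\alpha)$. This proves (a).

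*Part (b).* We use a random sign mixture, as in Ingster and Suslina (2003). Take $\phi_0\in\mathcal A_0$ and $g_0=0$, and fix $\tau'>\tau$.

By Lemma 4(a), there is $l=O(\log k_n)$ with $\sum_{j\le m-l}\|a_j\|_\infty\le1/k_n$. In the span of $\xi_1,\dots,\xi_{m-l}$, choose orthonormal functions $\xi_1',\dots,\xi_N'$ that are orthogonal to $\epsilon$ and to the components of $\epsilon x_1$. We can take $N=m-l-q-1\sim k_n$. For $\omega\in\{-1,1\}^N$, put
$$
S_\omega=b_n\sum_{j=1}^N\omega_j\xi_j',\qquad b_n^2=\tau'\sqrt{2k_n}/N .
$$
Then $\|S_\omega\|^2=\tau'\sqrt{2k_n}$, and $S_\omega=\sqrt n\,Ta_\omega$ with $\|a_\omega\|_\infty\le\|S_\omega\|/k_n\to0$. Define $g_\omega=-\log(1+a_\omega)$. For large $n$, every $(\phi_0,g_\omega)$ lies in $\mathcal O$.

We next check that these alternatives lie in $\mathcal O_n(\tau)$. Their logits are $\zeta_\omega=\zeta_0+\log(1+v_\omega)$, where $v_\omega=H_{a_\omega}(t_0)$ is uniformly $O(n^{-\gamma})$ by Lemma 2. By (B.2) and (C3), the closest null parameter $b^*$ is within $C\|S_\omega\|/\sqrt n$ of $(\phi_0,0)$. All three logits are then uniformly within $O(n^{-\gamma})$ of one another, so
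$$
D(\phi_0,g_\omega)=\{1+o(1)\}\,\|\epsilon(\zeta_\omega-\zeta_{b^*})\|^2 .
$$
The function $\epsilon v_\omega=S_\omega/\sqrt n$ is orthogonal to $\epsilon(\zeta_{b^*}-\zeta_0)$. Hence $nD(\phi_0,g_\omega)\ge\{1-o(1)\}\|S_\omega\|^2\ge\tau\sqrt{2k_n}$ for large $n$, uniformly in $\omega$.

The alternatives share $\eta_0$ and the law of $X$ with the null, so their likelihood ratios involve only $\ell$. Put $Z_j'=G_n(\xi_j')$. By Lemma 3(b), the log-likelihood ratio of their uniform mixture against the null is
$$
\sum_{j=1}^N\{\log\cosh(b_nZ_j')-b_n^2/2\}+o_p(1).
$$
The sum is a convex function of $(Z_1,\dots,Z_m)$. By Lemma 4(b), its limit law can therefore be computed with independent standard normal $Z_j'$. We have $\log\cosh z=z^2/2-z^4/12+O(z^6)$, $Nb_n^4\to2\tau'^2$ and $b_n\to0$. So the limit is normal with mean $-\tau'^2/2$ and variance $\tau'^2$.

The limiting likelihood ratio has mean one, so the likelihood ratios are uniformly integrable. By the Neyman–Pearson lemma, the average power over $\omega$ of any test of asymptotic level $\alpha$ is at most $\Phi(\tau'-z_\alpha)+o(1)$. Letting $\tau'\downarrow\tau$ proves the bound. Part (a) shows that the likelihood ratio test attains it. ∎
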